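# A Short Proof of the Stopping Rule Theorem for 2-hop+ Influence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The 2-hop+ method of Zhu, Tang, Tang, Wang and Lim estimates influence in a social network by accumulating samples until their sum reaches a threshold. Its accuracy rests on a stopping rule theorem for random variables in $[a,b]$, where $0\le a<b$, that have a common positive conditional mean. We give a short, self-contained proof of this theorem. When a sample is measured in units of $(\sqrt b-\sqrt a)^2$, its generating function is log-concave. A tangent line and Markov's inequality then bound both error probabilities at once. The argument quotes no martingale inequality and covers the fractional last sample without extra work. It also allows the threshold to be divided by $(1+\sqrt{a/b})^2$.

**Index Terms**—Influence estimation, stopping rule, generating function, sampling

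## 1 Introduction

The expected size of the cascade started by a set of users is a basic quantity in the study of social networks, and it is usually estimated by sampling [3, 9]. The number of samples needed for a given relative error depends on the unknown answer. A stopping rule [7] removes this circularity by sampling until the accumulated value reaches a threshold.

Zhu et al. [17] combine a 2-hop sampler with a stopping rule that counts only a fraction of the last sample. Their main guarantee [17, Theorem 3] says that this rule returns an $(\varepsilon,\delta)$-estimate, and it bounds the number of samples. Their proof quotes a Bernstein-type martingale inequality [6], derives two concentration bounds for non-integer sample sizes, rescales the samples to $[0,1]$, and evaluates the two tails separately.

We find that a different unit makes most of these steps unnecessary. After division by $(\sqrt b-\sqrt a)^2$, every random variable in $[a,b]$ has variance at most its mean. Since this holds for every distribution on the interval, it survives conditioning and reweighting. It also survives multiplication by a fraction. These are the three operations that the analysis needs.

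This paper makes three contributions.

1. We prove the stopping rule theorem of [17] from first principles, with its original constants and generality: the samples lie in $[a,b]$ with $0\le a<b$, have a common positive conditional mean, and may be dependent.
2. The same proof validates a threshold that is strictly smaller whenever $a>0$.
3. For completeness, we derive the two influence identities of [17] for the independent cascade model on graphs without self-loops. The resulting guarantee for influence estimation uses no lemma of [17].

Section 2 fixes notation, and Section 3 treats the sampler. Section 4 presents the stopping rule theorem, whose proof does not depend on Section 3. Section 5 discusses related work, Section 6 concludes, and Appendix A contains the remaining proofs in full. Our theorems are numbered as in [17].

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph without self-loops, and let $I_v=\{u:(u,v)\in E\}$. We use the live-edge form of the independent cascade (IC) model [9]. Each edge $(u,v)$ is independently *live* with probability $p_{u,v}$ and *blocked* otherwise. The influence spread $\sigma(S)$ of a seed set $S\subseteq V$ is the expected number of nodes reachable from $S$ along live edges.

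The reverse reachable (RR) set $R_v$ consists of the nodes that reach $v$ along live edges [3]. By linearity of expectation,

$$\sigma(S)=\sum_{v\in V}\Pr[R_v\cap S\ne\emptyset].\tag{1}$$

An RR set is recorded in three parts: its source $v$, the set $\mathrm h_1$ of nodes with a live edge to $v$, and the set $\mathrm h_{2^*}$ of its remaining nodes.

For $0<\varepsilon,\delta<1$, an *$(\varepsilon,\delta)$-estimate* of $\mu$ is a random variable that lies in $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$ with probability at least $1-\delta$.

## 3 2-hop Sampling

### 3.1 The Sampling Algorithm

Fix a node $v$ and an ordering $I_v=\{v_1,\dots,v_\ell\}$. Let *block* $k$ consist of the edge $(v_k,v)$ and all edges entering $v_k$. The blocks are disjoint because there are no self-loops. Let $H_k$ be the event that $(v_k,v)$ and at least one edge entering $v_k$ are live, and let $H^v=\bigcup_kH_k$. Define

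$$\eta_u=\prod_{w\in I_u}(1-p_{w,u}),\qquad \alpha_{u,v}=1-p_{u,v}+p_{u,v}\eta_u,\qquad \beta_v=1-\prod_{u\in I_v}\alpha_{u,v}.$$

Then $\Pr[H_k]=1-\alpha_{v_k,v}$ and $\Pr[H^v]=\beta_v$. Let $\kappa=\sum_v\beta_v$. We assume $\kappa>0$, since otherwise no cascade travels beyond one hop and there is nothing to sample.

In terms of edge states, the sampler of [17, Algorithm 2] works as follows. Its SkipEdge acceleration does not change the output distribution.

**Algorithm 1: 2-hop Sampling**

1. Draw the source $v$ with probability $\beta_v/\kappa$.
2. Draw $i$ with probability proportional to $(1-\alpha_{v_i,v})\prod_{k<i}\alpha_{v_k,v}$. Declare $(v_i,v)$ live.
3. Let $q_1,q_2,\dots$ be the probabilities of the edges entering $v_i$. Draw $j$ with probability proportional to $q_j\prod_{k<j}(1-q_k)$. Declare the $j$th edge live and the earlier ones blocked.
4. Independently for each $k<i$, with probability $p_{v_k,v}\eta_{v_k}/\alpha_{v_k,v}$, declare $(v_k,v)$ live and all edges entering $v_k$ blocked. Otherwise, declare $(v_k,v)$ blocked.
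5. Search backward from $v$, sampling undeclared edges with their original probabilities. Return the resulting RR set $R$.

**Lemma 1.** *Given its source $v$, the output $R$ is distributed as $R_v$ conditioned on $H^v$. Hence, for every collection $\mathcal F$ of RR sets,*

$$\sum_{v\in V}\Pr[R_v\in\mathcal F\text{ and }H^v]=\kappa\Pr[R\in\mathcal F].\tag{2}$$

### 3.2 Influence Identities

Let $p_{S,v}=1-\prod_{u\in I_v\cap S}(1-p_{u,v})$. Let $X=1$ if $S$ meets $\mathrm h_{2^*}(R)$ but neither of the other two parts of $R$, and let $X=0$ otherwise.

Split the events in (1) by the length of a shortest live path from $S$ to $v$. Length 0 contributes $|S|$, and length 1 contributes $\sum_{v\notin S}p_{S,v}$. Any greater length implies $H^v$, so by (2) these lengths together contribute $\kappa\Pr[X=1]$. This proves the first identity.

**Theorem 1.** *Under the IC model without self-loops and with $\kappa>0$, every seed set $S$ satisfies*

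$$\sigma(S)=|S|+\sum_{v\notin S}p_{S,v}+\kappa\Pr[X=1].$$

Splitting instead by whether $H^v$ occurs gives the identity that [17] uses for influence maximization.

**Theorem 2.** *Under the same assumptions,*

$$\sigma(S)=\sum_{v\in S}(1-\beta_v)+\sum_{v\notin S,\ \beta_v<1}(1-\beta_v)\Big(1-\prod_{u\in I_v\cap S}\frac{1-p_{u,v}}{\alpha_{u,v}}\Big)+\kappa\Pr[R\cap S\ne\emptyset].$$

## 4 Stopping Rule Algorithm

Let $0\le a<b$, and let $Z_1,Z_2,\dots$ be random variables such that, for a constant $\mu>0$ and every $k\ge1$,

$$a\le Z_k\le b,\qquad \mathbb E[Z_k\mid Z_1,\dots,Z_{k-1}]=\mu.\tag{3}$$

This is the setting of [17]. Positivity of $\mu$ is implicit there, since for $\mu=0$ all samples vanish almost surely and the rule never stops.

### 4.1 A Generating Function Bound

Our unit of measurement is

$$s=(\sqrt b-\sqrt a)^2.$$

For real $t\ge0$, interpolate the partial sums linearly:

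$$\Sigma(t)=\sum_{k=1}^{\lceil t\rceil}w_kZ_k,\qquad w_k=\min\{1,\,t-k+1\}.$$

The weights lie in $[0,1]$ and add up to $t$. The function $\Sigma$ is continuous and nondecreasing.

**Lemma 2.** *Under (3), for all real $x>0$ and $t\ge0$,*

$$\mathbb E\big[x^{\Sigma(t)/s}\big]\le e^{(x-1)\mu t/s}.$$

For a single sample, the lemma says that the logarithm of the generating function lies below its tangent at $x=1$. This holds on both sides of $1$, which is why one calculation will cover both tails.

### 4.2 The Stopping Rule Theorem

The rule below is [17, Algorithm 4], with the threshold left as a parameter.

**Algorithm 2: Stopping Rule with Threshold $\Upsilon>0$**

1. Read $Z_1,Z_2,\dots$ up to the first index $n$ with $\Sigma(n)\ge\Upsilon$.
2. Set $\theta=n-(\Sigma(n)-\Upsilon)/Z_n$.
3. Return $\tilde\mu=\Upsilon/\theta$.

Thus $\theta$ is the first time at which $\Sigma$ reaches $\Upsilon$. As in [17], $\theta$ is the adjusted sample count, and $\lceil\theta\rceil$ samples are read. If the threshold is never reached, put $\theta=\infty$ and $\tilde\mu=0$.

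The threshold of Zhu et al. and ours are, respectively,

$$\Upsilon_{\mathrm Z}=2(1+\varepsilon)\Big(\frac{(b-a)^2}{b}+\frac{(b-a)\varepsilon}{3}\Big)\frac{\ln(2/\delta)}{\varepsilon^2},\qquad \Upsilon_*=2s(1+\varepsilon)\Big(1+\frac\varepsilon3\Big)\frac{\ln(2/\delta)}{\varepsilon^2}.$$

Since $b-a\ge(b-a)^2/b=(1+\sqrt{a/b})^2s$, we have

$$\Upsilon_{\mathrm Z}\ge\big(1+\sqrt{a/b}\big)^2\,\Upsilon_*\ge\Upsilon_*.\tag{4}$$

**Theorem 3.** *Assume (3), and let $0<\varepsilon,\delta<1$. For every $\Upsilon\ge\Upsilon_*$, and in particular for $\Upsilon=\Upsilon_{\mathrm Z}$, Algorithm 2 stops almost surely and satisfies*

$$\Pr[(1-\varepsilon)\mu\le\tilde\mu\le(1+\varepsilon)\mu]\ge1-\delta,\tag{5}$$

$$\Pr\Big[\theta\le\frac{\Upsilon}{(1-\varepsilon)\mu}\Big]\ge1-\frac\delta2.\tag{6}$$

**Comparison with Previous Work [17].** The case $\Upsilon=\Upsilon_{\mathrm Z}$ is exactly Theorem 3 of [17]. We keep that paper's reduction of each error event to an event about $\Sigma$ at a fixed time. Lemma 2 replaces both the martingale inequality quoted there (its Lemma 3) and the two fractional concentration bounds derived from it (its Lemma 4). We do not construct martingales, sum conditional variances, or bound increments separately for each tail. Nor do we shift the samples, so relative errors need no conversion. The only tail inequality we use is Markov's.

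### 4.3 $(\varepsilon,\delta)$-Approximate Influence Estimation

Let $S\neq\emptyset$, and set $a=|S|+\sum_{v\notin S}p_{S,v}$ and $b=a+\kappa$. Independent runs of Algorithm 1 give copies $X_k$ of $X$. By Theorem 1, the variables $Z_k=a+\kappa X_k$ satisfy (3) with $\mu=\sigma(S)$. By Theorem 3, Algorithm 2 with any threshold $\Upsilon\ge\Upsilon_*$ returns an $(\varepsilon,\delta)$-estimate of $\sigma(S)$. Dividing the samples by $|V|$, as in [17], scales the thresholds by the same factor and leaves $\theta$ unchanged.

**Example 1.** *Example 2 of [17] has normalized bounds $a=3/14$ and $b=65/224$, with $\varepsilon=0.01$ and $\delta=0.001$. Its threshold is $\Upsilon_{\mathrm Z}\approx3086.4$. Theorem 3 gives the same accuracy guarantee with $\Upsilon_*\approx884.5$.*

## 5 Related Work

Dagum et al. [7] proposed the stopping rule for i.i.d. samples in $[0,1]$, together with the reduction of its errors to fixed sample sizes. Chen [4] repaired a gap in their analysis and lowered the threshold. The exponent $\ln x-1+1/x$ in our proof already appears in Chen's bounds for that setting. Huber [8] randomized the sample count to obtain a Gamma variable, whose tail bounds have the same exponent. Nguyen et al. [13] extended the rule to dependent samples in $[a,b]$ using a martingale inequality. The fractional last sample and the threshold $\Upsilon_{\mathrm Z}$ are taken from Zhu et al. [17], which is the closest work. Such rules remain in use in recent algorithms for influence maximization [16].

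The ingredients of our proof are classical. Applying Markov's inequality to an exponential is the Bernstein–Chernoff method [5]. The bound $\operatorname{Var}[Z]\le s\,\mathbb E[Z]$ is the probabilistic form of the Shisha–Mond and Klamkin–McLenaghan inequalities [10, 15], and it also follows from the Bhatia–Davis bound [2]. Reading a second derivative as a variance under a reweighted distribution comes from the textbook proof of Hoeffding's lemma [14, Lemma 1.8]. For one sample in $[0,1]$, Lemma 2 is the standard sub-Poisson bound [1, 11]. Inequality (10) below is the usual passage from Bennett's exponent to Bernstein's. Our contribution is to combine these tools at the scale $s$, which shortens the analysis of the rule and lowers its threshold when $a>0$.

RR sets are due to Borgs et al. [3]. Nguyen et al. [12, 13] sampled cascades conditioned on being nontrivial, and Zhu et al. [17] extended this to two hops. Section 3 condenses the derivation in [17] and contains no new result.

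## 6 Conclusion

We have derived the stopping rule theorem behind 2-hop+ sampling from the log-concavity of one generating function. The proof applies to samples in $[a,b]$, $0\le a<b$, with a common positive conditional mean. It recovers the threshold of [17] when $a=0$ and lowers it by a factor of at least $(1+\sqrt{a/b})^2$ in general.

## Appendix A: Missing Proofs

### A.1 The Stopping Rule

*Proof of Lemma 2.* Expanding shows that $(z-\sqrt{ab})^2+(z-a)(b-z)=sz$. Hence, under any distribution of $Z$ on $[a,b]$,

$$\operatorname{Var}[Z]\le\mathbb E\big[(Z-\sqrt{ab})^2\big]\le s\,\mathbb E[Z].\tag{7}$$

For a fixed $w\in[0,1]$, the variable $Y=wZ/s$ therefore satisfies $\operatorname{Var}[Y]\le w\,\mathbb E[Y]\le\mathbb E[Y]$.

Let $f(x)=\ln\mathbb E[x^Y]$ for $x>0$. Write $\mathbb E_x$ and $\operatorname{Var}_x$ for the mean and variance after reweighting by the density $x^Y/\mathbb E[x^Y]$. Since $Y$ is bounded, we may differentiate under the expectation:

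$$x^2f''(x)=\mathbb E_x[Y(Y-1)]-\mathbb E_x[Y]^2=\operatorname{Var}_x[Y]-\mathbb E_x[Y]\le0.$$

The inequality holds because $Z$ still lies in $[a,b]$ after reweighting. So $f$ is concave and lies below its tangent at $1$. As $f(1)=0$ and $f'(1)=\mathbb E[Y]$, this means

$$\mathbb E\big[x^{wZ/s}\big]\le e^{(x-1)w\,\mathbb E[Z]/s}.\tag{8}$$

Apply (8), with $w=w_k$, to the conditional distribution of $Z_k$ given $Z_1,\dots,Z_{k-1}$, successively for $k=\lceil t\rceil,\dots,1$. By (3),

$$\mathbb E\big[x^{\Sigma(t)/s}\big]\le\prod_ke^{(x-1)w_k\mu/s}=e^{(x-1)\mu t/s}.\qquad\square$$

*Proof of Theorem 3.* For $x>0$ with $x\ne1$, put $t=\Upsilon/(x\mu)$. Let $B_x$ be the event $\{\tilde\mu>x\mu\}=\{\theta<t\}$ if $x>1$, and the event $\{\tilde\mu<x\mu\}=\{\theta>t\}$ if $x<1$.

On $B_x$ we have $\Sigma(t)\ge\Upsilon$ in the first case and $\Sigma(t)<\Upsilon$ in the second. In both cases $x^{\Sigma(t)/s}\ge x^{\Upsilon/s}$. Markov's inequality and Lemma 2 give

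$$\Pr[B_x]\le x^{-\Upsilon/s}e^{(x-1)\mu t/s}=\exp\Big(-\frac\Upsilon s\Big(\ln x-1+\frac1x\Big)\Big).\tag{9}$$

Letting $x\downarrow0$ shows that $\Pr[\theta=\infty]=0$. For $x=1\pm\varepsilon$,

$$\ln x-1+\frac1x=\int_0^\varepsilon\frac{u\,du}{(1\pm u)^2}\ge\int_0^\varepsilon\frac{u}{(1+u)^2}\cdot\frac{9+6u}{(3+u)^2}\,du=\frac{\varepsilon^2}{2(1+\varepsilon)(1+\varepsilon/3)}.\tag{10}$$

The equalities are checked by differentiating in $\varepsilon$, and the inequality uses $9+6u\le(3+u)^2$. The right side of (10) equals $s\ln(2/\delta)/\Upsilon_*$. Since $\Upsilon\ge\Upsilon_*$, (9) yields $\Pr[B_{1\pm\varepsilon}]\le\delta/2$. The bound for $B_{1-\varepsilon}$ is (6), and adding the two bounds gives (5). $\square$

### A.2 The Sampler

*Proof of Lemma 1.* Partition $H^v$ by the least $i$ for which $H_i$ occurs. Step 2 draws $i$ in proportion to the probabilities of these parts. Each part imposes separate conditions on disjoint blocks, so given $i$ the blocks remain independent.

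Block $i$ is conditioned on $H_i$. Steps 2 and 3 realize this by making $(v_i,v)$ live and drawing the first live edge entering $v_i$. Each block $k<i$ is conditioned on the failure of $H_k$. That failure is the disjoint union of the two cases in Step 4, whose probabilities are $p_{v_k,v}\eta_{v_k}$ and $1-p_{v_k,v}$. No condition is placed on any undeclared edge, as in Step 5.

This proves the first claim. Multiplying by $\beta_v$, summing over $v$, and using Step 1 gives (2). $\square$

*Proof of Theorem 2.* By (2), the outcomes in which $H^v$ occurs contribute $\kappa\Pr[R\cap S\ne\emptyset]$ to (1).

Now let $\beta_v<1$ and condition on the failure of $H^v$, which has probability $1-\beta_v$. Then $R_v$ consists only of $v$ and $\mathrm h_1$. The blocks remain independent, and each edge $(u,v)$ is blocked with probability $(1-p_{u,v})/\alpha_{u,v}$. Hence $R_v$ meets $S$ with conditional probability $1$ if $v\in S$, and with conditional probability $1-\prod_{u\in I_v\cap S}(1-p_{u,v})/\alpha_{u,v}$ otherwise. Summing over $v$ gives the first two terms. $\square$
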